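# Minimax Rates for a Convex Function and Its Derivatives Under a Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a regression function of $d$ variables and its partial derivatives when the function is convex and Lipschitz and has derivatives of order $m$ in $L_p$. It is commonly held that a shape constraint cannot improve the rate of convergence that smoothness already provides. We show that it can. For $m-d/p<2$, we determine the minimax rates in $L_q$ for the function and all derivatives of order below $m$, up to constant factors and apart from borderline cases. When $1<m-d/p<2$, convexity removes the logarithm from the classical rates. When $m-d/p<1$, it changes the exponent, and the rate can be polynomially faster than under either assumption alone. A convex program that needs only a bound on the noise level attains the new exponents. As a special case, the minimax $L_2$ rate for the gradient of a Lipschitz convex function of $d\ge2$ variables is $n^{-1/(d+5)}$.

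## 1. Introduction

We wish to recover an unknown function $f_*$ on the cube $\Omega=[-1/2,1/2]^d$, together with its partial derivatives, from observations

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Two kinds of prior knowledge are common in operations research and economics. One is that $f_*$ is smooth. The other is that it is convex, as are many option prices, cost functions, and queueing performance measures. This paper determines what the two are worth together.

Lim [17] studied smoothness alone. One of the estimators in that paper solves

$$\text{Problem (B):}\quad \text{Minimize } \int |D^mf|^2\quad\text{subject to } \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2\le S_n,$$

where $D^mf$ is the array of partial derivatives of order $m$. The formulation requires $2m>d$, and its one parameter is tied to the noise level. Sections 7.2 and 7.4 of [17] ask how to combine it with convexity. Behind this lies a more basic question: can convexity make the estimates converge faster?

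The customary answer is no. If the smoothness condition bounds the Hessian, then adding a fixed quadratic makes every function in the class convex, so the constrained problem is as hard as the unconstrained one. However, an integral smoothness condition need not bound the Hessian.

Fix an integer $m\ge2$ and $1\le p<\infty$, and let

$$J(f)=\operatorname{Lip}(f)+\|D^mf\|_p,\qquad \gamma=m-d/p,\qquad \kappa=(m-1)p.$$

Note that $\gamma<1$ if and only if $\kappa<d$. The Lipschitz term is customary in convex regression and rules out convex spikes at the corners of $\Omega$. Let $\mathcal B=\{f:\|f\|_\infty+J(f)\le1\}$, and let $\mathcal C$ consist of the convex members of $\mathcal B$. For an integer $0\le j<m$ and $1\le q\le\infty$, the minimax risk over a class $\mathcal F$ is

$$\operatorname{Risk}_n(\mathcal F)=\inf_{\hat h}\sup_{f_*\in\mathcal F}\mathbb E\|\hat h-D^jf_*\|_q.$$

Our contributions are as follows.

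1. For $\gamma<1$, we find the order of $\operatorname{Risk}_n(\mathcal C)$ (Theorem 1). It is a pure power of $n$ in each of three ranges of $q$, and one estimator attains it for all $j$ and $q$. Beyond the first range, convexity gains a power of $n$ (Corollary 2).

2. The case $(m,p)=(2,1)$ is Lipschitz convex regression with no further smoothness. We obtain its minimax rates for the function and the gradient in $L_q$ (Corollary 1). The $L_2$ rate for the gradient is $n^{-1/(d+5)}$, which is slower than the rate $n^{-1/(d+4)}$ for twice differentiable functions.

3. For $1<\gamma<2$, we show that convexity leaves the classical exponent unchanged but removes the classical logarithm (Theorem 2).

4. We give a version of Problem (B) with a convexity constraint. It attains the rates of Theorem 1 up to logarithms without knowing $J(f_*)$ or the design density, and it does not require $2m>d$ (Theorem 3).

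The upper bounds rest on one geometric fact. A convex function may have creases, but near most points it is close to an affine function on a large region, provided that the region may be long and thin. For estimating function values, this is worth as much as having second derivatives in $L_d$. Moreover, the region can be found from the data, so no logarithm is paid for locating the singularities.

### 1.1. Literature Review

Stone [27] established the rate $n^{-(m-j)/(2m+d)}$ for derivatives of a smooth regression function. Over Sobolev balls with $mp>d$, this rate holds only for $q<p(2m+d)/(2j+d)$. For larger $q$, the rate is $(\log n/n)^{(\gamma-j+d/q)/(2\gamma+d)}$; see Nemirovski et al. [23], Nemirovski [22], and Donoho et al. [8]. For bounded functions of bounded variation, del Álamo et al. [6] found a further change of exponent.

Earlier work that combines shape and smoothness finds the unconstrained rates. Examples are Kiefer [13] for order restrictions, Mammen and Thomas-Agnan [19] for constrained smoothing splines, and Lebair et al. [16] for univariate convex Hölder functions.

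In multivariate convex regression, Seijo and Sen [26] and Lim and Glynn [18] proved consistency of least squares, and the former also treated subgradients. Rates in $L_2$ for the function are studied by Han and Wellner [11], Mazumder et al. [20], Kur et al. [15], and Kur and Putterman [14]. The minimax rate over Lipschitz convex functions is $n^{-2/(d+4)}$, and least squares misses it for $d\ge5$. Combining that rate with an inequality of Delalande and Mérigot [7] gives $n^{-2/(3(d+4))}$ for the gradient. We know of no earlier sharp rate for the gradient when $d\ge2$, nor for the class $\mathcal C$ beyond the range of Stone's rate.

Several of our tools come from earlier work. Minimizing roughness under multiscale residual constraints is due to Nemirovski [22]; see also Grasmair et al. [10] and Juditsky and Nemirovski [12]. Dümbgen [9] and Davies et al. [5] combined such constraints with convexity in one dimension. Cai et al. [4] showed that the local bandwidth of a univariate convex function can be learned without a logarithmic loss, and Proposition 1 is a multivariate counterpart. The regions of Section 3 are versions of Macbeath regions; see Bárány and Larman [2]. Arya et al. [1] used polarity to count small Macbeath regions, and Lemma 1 is an integral inequality in the same spirit.

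### 1.2. Organization of This Paper

Section 2 fixes notation and lists the standard results we use. Section 3 states two geometric lemmas, Section 4 defines the estimators, and Section 5 gives their rates and the matching lower bounds. Section 6 lists what remains open. All proofs are in the appendices.

## 2. Definitions and Preliminaries

We write $|U|$ for the volume of a set $U$, $\|x\|$ for the Euclidean norm, and $\|\cdot\|_q$ for the norm of $L_q(\Omega)$. Let $\Omega_t=(1-2t)\Omega$, the set of points at distance at least $t$ from the boundary. Positive constants $c$ and $C$ may change from line to line. They depend only on $d,m,p,j,q$ and the constants in Assumption 1. Throughout, $n$ is sufficiently large.

When $p=1$, we allow $D^mf$ to be a measure on the interior of $\Omega$, and $\|D^mf\|_1$ is its total variation. Then $J$ is lower semicontinuous under uniform convergence, and $\mathcal C$ is compact in the uniform norm.

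When $1/a$ is an integer, we divide $\Omega$ into cubes of side $a$. We write $\Pi_a$ for the $L_2$ projection onto functions that are polynomials of degree less than $m$ on each cube.

**Fact 1** (John's theorem). Every convex body $P$ satisfies $y_0+E\subset P\subset y_0+dE$ for some point $y_0$ and centered ellipsoid $E$. If $P=-P$, one can take $y_0=0$ and replace $d$ by $\sqrt d$. The polar $E^\circ=\{u:\langle u,y\rangle\le1\text{ for all }y\in E\}$ satisfies $|E||E^\circ|=c_d$.

**Fact 2** (Bramble–Hilbert, Remez, and Markov inequalities). We have $\|f-\Pi_af\|_p\le Ca^m\|D^mf\|_p$. A polynomial of degree less than $m$ is bounded by $Ct$ on a cube of side $a$ if it is bounded by $t$ on half of the cube. The same holds if it is bounded by $t$ at some point of every ball of radius $\epsilon_0a$ in the cube, where $\epsilon_0=\epsilon_0(d,m)>0$.

**Fact 3** (pointwise interpolation; see Maz'ya and Shaposhnikova [21]). Let $\mathcal Hf(x)$ be the supremum of the averages of $|f|$ over subcubes of $\Omega$ containing $x$. Then $|\{\mathcal Hf>s\}|\le C(\|f\|_r/s)^r$ for $1\le r<\infty$, including measures when $r=1$. For $0\le j<m$ and $0<a\le1$,

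$$|D^jf|\le C\{a^{-j}\mathcal Hf+a^{m-j}\mathcal H(D^mf)\}\quad\text{almost everywhere}.\tag{1}$$

Inequality (1) follows by telescoping the polynomial projections of $f$ over shrinking cubes of sides $a,a/2,\dots$.

**Fact 4** (Vapnik–Chervonenkis bounds; see [29, sections 2.2, 2.6, and 2.14] and [3, theorem 5.1]). Ellipsoids cut at most $(N+1)^{(d+1)(d+2)/2}$ subsets from $N$ points. Let $(Z_i,\xi_i)$, $i\le N$, be iid with $\mathbb E(e^{s\xi_i}\mid Z_i)\le e^{\sigma^2s^2/2}$ for all $s$. Each of the suprema over ellipsoids

$$\sup_E\Big|\frac1N\sum_i1_E(Z_i)-\mathbb P(Z_1\in E)\Big|,\qquad \sup_E\Big|\frac1N\sum_i\xi_i1_E(Z_i)\Big|$$

exceeds $s$ with probability at most $Ce^{-cNs^2}$. With probability at least $1-1/N$, every ellipsoid with $\mathbb P(Z_1\in E)\ge C\log N/N$ contains at least $N\mathbb P(Z_1\in E)/2$ of the points.

## 3. Where a Convex Function Is Nearly Affine

For a continuous convex function $f$ on $\Omega$, an interior point $x$, and $t>0$, define

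$$M_f(x,t)=\{u:\ x\pm u\in\Omega,\ \ f(x+u)+f(x-u)-2f(x)\le t\}.$$

This is a symmetric convex body. On $x+M_f(x,t)$, the function $f$ is within $t$ of any supporting affine function at $x$. By convexity,

$$M_f(x,t)\subset M_f(x,\lambda t)\subset\lambda M_f(x,t)\quad\text{for }\lambda\ge1.\tag{2}$$

The first lemma says that these regions are rarely small.

**Lemma 1.** *If $f$ is convex with $\operatorname{Lip}(f)\le1$ and $0<t\le1/4$, then*

$$\int_{\Omega_t}|M_f(x,t)|^{-2}\,dx\le Ct^{-d}.$$

The second lemma says that sparse agreement between two convex functions controls both their values and their regions. Let $K=16\sqrt d$.

**Lemma 2.** *Let $f$ and $g$ be continuous and convex, and let $V\subset M_f(x,t)$ be a symmetric convex body. Suppose that every ellipsoid $E\subset x+V$ with $|E|\ge K^{-d}|V|$ contains a point where $|f-g|\le t$. Then*

$$|f(x)-g(x)|\le4t\qquad\text{and}\qquad V\subset KM_g(x,t).$$

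## 4. The Estimators

### 4.1. A Convex Programming Formulation

Let $N(E)$ be the number of design points in $E$, and let $\|g\|_{n,p}^p=n^{-1}\sum_i|g(X_i)|^p$. Let $b$ be the power of $1/2$ with $\log n/n\le b^d<2^d\log n/n$. Define

$$R_n(g)=\max_E\frac{\big|\sum_{X_i\in E}(Y_i-g(X_i))\big|}{\sqrt{N(E)\log n}},\qquad J_n(g)=J(g)+b^{-m}\|g-\Pi_bg\|_{n,p},$$

where the maximum is over ellipsoids with $N(E)\ge1$. The last term of $J_n$ prevents $g$ from hiding narrow spikes at the design points. Our first estimator $\hat g_n$ is a solution to

$$\text{Problem (D):}\quad\text{Minimize }J_n(g)\quad\text{subject to } g\text{ convex and }R_n(g)\le S_n.$$

The objective is a seminorm, and the residual constraint consists of polynomially many linear inequalities. If the problem is feasible, a solution exists by the Arzelà–Ascoli theorem. Otherwise, we set $\hat g_n=0$.

### 4.2. An Estimator Without Logarithmic Loss

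Assume $\gamma<1$. Averaging over a cube of side $a_t=(nt^2)^{-1/d}$ reduces the noise to order $t$. Define

$$\nu(t)=(a_t^m/t)^p,\qquad\mu(t)=(a_t^2/t)^d=n^{-2}t^{-(d+4)},\qquad F(t)=\min\{\mu(t),\nu(t)\}.$$

Roughly, $\nu(t)$ bounds the volume on which smoothness fails to give accuracy $t$, and $\mu(t)$ does the same for convexity. With $\Delta=d(d+4)-p(2m+d)$, let

$$h_1=n^{-\frac m{2m+d}},\qquad h_2=n^{-\frac{2d-mp}\Delta},\qquad h_3=n^{-\frac2{d+4+\kappa}},\qquad h_4=n^{-\frac1{d+2}}.$$

These solve $\nu=1$, $\mu=\nu$, $\mu=t^\kappa$, and $\mu=t^d$, respectively. Put

$$\ell(t)=1+\min_i|\log(t/h_i)|,\qquad A=2+2mp/d,\qquad t_k=2^{2-k}.$$

Fix a finite, ordered $(h_1/4)$-net $\mathcal N\subset\mathcal C$ in the uniform norm. The estimator is built in three steps.

*Step 1: Learn the local regions.* At an interior point $z$, start from $W_0=\{u:z\pm u\in\Omega\}$. Given $W_k$, call an ellipsoid *tested* if it lies in $z+W_k$ and has volume at least $(2K^4)^{-d}|W_k|$. Let $g_k$ be the first member of $\mathcal N$ whose average residual on every tested ellipsoid is defined and is at most $t_k/2$ in absolute value. If there is none, take the first member of $\mathcal N$. Set

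$$W_{k+1}=W_k\cap KM_{g_k}(z,t_k).$$

*Step 2: Choose between convexity and smoothness.* Consider $t=t_k\in[h_1,1/4]$. Let $\zeta=\ell(t)^2$ if $t\le h_2$, and $\zeta=0$ otherwise. For $x\in\Omega$, run Step 1 at $z=(1-2t)x$. If $nt^2|W_k|\ge\zeta$, put $\phi_k(x)=g_k(z)$. Otherwise, let $\phi_k(x)$ be the value at $x$ of a least squares piecewise polynomial of degree less than $m$ on the grid of side $a=1/\lceil\zeta^{-1/d}a_t^{-1}\rceil$.

*Step 3: Reconcile the levels.* Let $\hat f_n$ minimize, over $g\in\mathcal N$,

$$\Phi(g)=\sum_{k:\,h_1\le t_k\le1/4}\frac{\big|\{x:|g(x)-\phi_k(x)|>(5+\sqrt d)t_k\}\big|}{F(t_k)\,\ell(t_k)^A}.$$

The estimator $\hat f_n$ is convex and does not depend on $j$, $q$, the noise level, or the design density.

## 5. Rates of Convergence

The upper bounds use only the first of the following assumptions.

**Assumption 1.** *The pairs $(X_i,\varepsilon_i)$ are iid. The density of $X_1$ on $\Omega$ lies between constants $\tau_1>0$ and $\tau_2<\infty$. For all real $s$, $\mathbb E(e^{s\varepsilon_1}\mid X_1)\le e^{\sigma^2s^2/2}$.*

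**Assumption 2.** *The errors are $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the design.*

For $\gamma<1$, define $\rho=\min\{\rho_1,\rho_2,\rho_3\}$, where

$$\rho_1=\frac{m-j}{2m+d},\qquad \rho_2=\frac{2d-mp-j(d-p)+(m-2)pd/q}{d(d+4)-p(2m+d)},$$

$$\rho_3=\frac{1+d/q}{d+2}\ \text{ if }j=0,\qquad\rho_3=\frac{2(1-j+\kappa/q)}{d+4+\kappa}\ \text{ if }j\ge1.$$

The minimum is $\rho_1$ for $q\le q_1$, $\rho_2$ for $q_1\le q\le q_2$, and $\rho_3$ for $q\ge q_2$, where

$$q_1=\frac{p(2m+d)}{2j+d},\qquad\frac1{q_2}=\frac{1-j/m}{d+4}+\frac j{mp}.$$

Also let $q_3=\kappa/(j-1)$ for $j\ge2$, and $q_3=\infty$ for $j\le1$. Then $\rho>0$ exactly when $j=0$ or $q<q_3$.

**Theorem 1.** *Let $\gamma<1$. Under Assumptions 1 and 2, the following hold.*

i. *If $\rho>0$ and $q\notin\{q_1,q_2\}$, then*
$$cn^{-\rho}\le\operatorname{Risk}_n(\mathcal C)\le\sup_{f_*\in\mathcal C}\mathbb E\|D^j\hat f_n-D^jf_*\|_q\le Cn^{-\rho}.$$
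*When $m=2$, this also holds at $q=q_1$.*

ii. *If $q\in\{q_1,q_2\}$, the same holds with a power of $\log n$ in the upper bound.*

iii. *If $\rho\le0$, then $\operatorname{Risk}_n(\mathcal C)\ge c$.*

**Corollary 1.** *Let $d\ge2$, and let $\mathcal L$ be the class of all convex $f$ with $\|f\|_\infty\le1$ and $\operatorname{Lip}(f)\le1$. Under Assumptions 1 and 2, the minimax $L_q$ risk over $\mathcal L$ for the function has order*

$$n^{-2/(d+4)}\ \text{ if }q<d+4,\qquad n^{-(1+d/q)/(d+2)}\ \text{ if }d+4<q\le\infty.$$

*For the gradient, it has order*

$$n^{-1/(d+4)}\ \text{ if }q<\frac{2(d+4)}{d+5},\qquad n^{-2/(q(d+5))}\ \text{ if }\frac{2(d+4)}{d+5}<q<\infty.$$

The next corollary isolates the effect of convexity, since $\mathcal B$ and $\mathcal C$ differ in nothing else.

**Corollary 2.** *Let $\gamma<1$ and $q_1<q<q_3$. Under Assumptions 1 and 2, $\operatorname{Risk}_n(\mathcal B)\ge cn^{-\rho_0}$, where*

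$$\rho_0=\frac{1-j+\kappa/q}{d+2}<\rho.$$

Table 1 gives examples in which the two assumptions together beat each of them alone. Its first row has the values of $m$, $p$, and $d$ of a three-dimensional thin-plate spline.

**Table 1.** Exponents of the minimax rate. Larger is faster.

| $m$ | $p$ | $d$ | $j$ | $q$ | Convexity only | Smoothness only (at most) | Both |
|---|---|---|---|---|---|---|---|
| 2 | 2 | 3 | 1 | 4 | 1/16 | 1/10 | 1/9 |
| 3 | 1 | 4 | 1 | 2 | 1/9 | 1/6 | 2/11 |
| 3 | 2 | 6 | 0 | 6 | 1/5 | 5/24 | 2/9 |

With more smoothness, the gain from convexity is a logarithm.

**Theorem 2.** *Let $1<\gamma<2$ and $q\ne q_1$, and suppose that*

$$\rho'=\min\Big\{\frac{m-j}{2m+d},\ \frac{\gamma-j+d/q}{2\gamma+d}\Big\}>0.$$

*Under Assumptions 1 and 2, $cn^{-\rho'}\le\operatorname{Risk}_n(\mathcal C)\le Cn^{-\rho'}$.*

For example, the setting of cubic smoothing splines is $m=p=2$ and $d=1$. There, convexity improves the uniform rate from $(\log n/n)^{3/8}$ to $n^{-3/8}$.

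**Remark 1.** When $\gamma\ge2$, the bumps used in the classical lower bounds have bounded Hessians. Adding a quadratic makes them convex, so those lower bounds apply to $\mathcal C$.

We now turn to Problem (D).

**Theorem 3.** *Let $\gamma<1$ and $\rho>0$, and let $f_*$ be convex with $J(f_*)<\infty$. Let $S_n$ be possibly random, with $S_n=\mathcal O_p(1)$ and $\mathbb P(S_n\ge(d+2)\sigma)\to1$. Under Assumption 1,*

$$\|D^j\hat g_n-D^jf_*\|_q=\mathcal O_p\big((\log n/n)^\rho\big)$$

*for $q\notin\{q_1,q_2\}$. At these two values, the bound holds with an additional factor $(\log n)^{1/q}$.*

**Remark 2.** The parameter $S_n$ may overestimate the noise level by any constant factor. Under Assumption 2, one can take $d+3$ times the sample standard deviation of the $Y_i$, so no replications are needed. For $p=q=2$ and $d\ge2m-1$, Theorem 3 gives Stone's rate up to a logarithm for every derivative of order below $m$.

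The absence of logarithms in Theorems 1 and 2 comes from the following property of Step 1, which holds for any $\gamma$.

**Proposition 1.** *Let Assumption 1 hold, let $f_*\in\mathcal C$, and run Step 1 at an interior point $z$. For $t_k\ge h_1$, put $r=nt_k^2|M_{f_*}(z,t_k)|$ and $\hat r=nt_k^2|W_k|$. Then, for every $\zeta\ge0$,*

$$\mathbb P(\hat r<r)\le Ce^{-cr},\qquad\mathbb P\big(\hat r\ge\zeta,\ |g_k(z)-f_*(z)|>4t_k\big)\le Ce^{-c(r+\zeta)}.$$

## 6. Conclusions

The value of convexity under a Sobolev condition is governed by $\gamma=m-d/p$. For $q_1<q<\infty$ in the range where consistent estimation is possible, it gains a power of $n$ when $\gamma<1$ and a power of $\log n$ when $1<\gamma<2$. Two matters remain open.

### 6.1. Borderline Cases

We have not determined the exact logarithmic factors when $\gamma=1$ or at the values of $q$ where the exponent changes form.

### 6.2. Computation and Adaptation

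The estimator $\hat f_n$ searches a net and is not practical. Problem (D) is convex but infinite dimensional, and we have not analyzed a discretization of it. Both estimators use $m$ and $p$, and it would be useful to adapt to them.

## Appendix A. Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** For $x\in\Omega_t$, consider the approximate subdifferential

$$P(x)=\{y:\ f(z)\ge f(x)+\langle y,z-x\rangle-t\ \text{ for all }z\in\Omega\}.$$

It is a convex body. Taking $z=x+ty/\|y\|$ shows that $\|y\|\le2$ on $P(x)$. Choose $y_0+E\subset P(x)\subset y_0+dE$ by Fact 1.

Step 1. We show that $|M_f(x,t)|\ge ct^d/|P(x)|$. Subtracting a supporting affine function translates $P(x)$ and leaves $M_f(x,t)$ unchanged. So in this step we may assume $f\ge0=f(x)$, and then $0\in P(x)$. With $f=\infty$ outside $\Omega$, the support function of $P(x)$ is

$$\psi(u)=\inf_{s>0}\frac{f(x+su)+t}s;$$

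see Rockafellar [25, p. 220]. If $\psi(u)<t$, then $f(x+su)+t<st$ for some $s$. This forces $s>1$, and convexity gives $f(x+u)<t$.

For $u\in(t/4d)E^\circ$, we have $\psi(u)+\psi(-u)\le t/2$, and both terms are nonnegative. Hence $u\in M_f(x,2t)\subset2M_f(x,t)$. Taking volumes proves the claim.

Step 2. We show that $\int_{\Omega_t}|P(x)|^2dx\le Ct^d$. Let $S(y)=\{z\in\Omega_t:y\in P(z)\}$. Take $y\in y_0+E/2$, $v\in E/2$, and $z\in S(y)$. Adding the inequalities that express $y+v\in P(x)$ and $y\in P(z)$ gives $\langle v,z-x\rangle\le2t$. Thus $S(y)\subset x+4tE^\circ$, and

$$|S(y)|\,|P(x)|\le C_0t^d.\tag{A.1}$$

Let $\Sigma$ be the set of pairs $(x,y)$ with $x\in\Omega_t$ and $y\in P(x)$ that satisfy (A.1). Its section at $x$ contains $y_0+E/2$, so it has volume at least $c|P(x)|$. Its section at $y$ lies in $S(y)$. By Fubini's theorem and (A.1),

$$c\int_{\Omega_t}|P(x)|^2dx\le\iint_\Sigma|P(x)|\,dx\,dy\le\int_{\|y\|\le2}C_0t^d\,dy.$$

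The two steps together prove the lemma. □

**Proof of Lemma 2.** Subtract from both functions a supporting affine function of $f$ at $x$, so that $0=f(x)\le f\le t$ on $x+V$. After an affine change of variables, $x=0$ and $B\subset V\subset\sqrt dB$, where $B$ is the unit ball.

Let $Z=\{z\in B:|f(z)-g(z)|\le t\}$. Then $-t\le g\le2t$ on $Z$, and $Z$ meets every ball of radius $1/8$ inside $B$. In particular, for each unit vector $v$, some $z\in Z$ has $\langle v,z\rangle\ge3/4$. So the convex hull of $Z$ contains $\frac34B$, and $g\le2t$ there.

Choose $z_0\in Z$ with $\|z_0\|\le1/8$. Then $g(0)\ge2g(z_0)-g(2z_0)\ge-4t$, which proves the first claim. For $u\in\frac34B$, we get $g(u)+g(-u)-2g(0)\le12t$. By (2), $\frac34B\subset12M_g(0,t)$, which proves the second. □

**Proof of Proposition 1.** For $i\le k$, write $M_i=M_{f_*}(z,t_i)$ and $r_i=nt_i^2|M_i|$, and let $U_i=\Omega\cap(z+2K^2M_i)$. Let $\mathcal E_i$ be the following event: every ellipsoid in $U_i$ of volume at least $(2K^4)^{-d}|M_i|$ contains a design point, and the average of the errors over it is at most $t_i/4$ in absolute value.

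Because $z+M_i\subset U_i$, the number of design points in $U_i$ is at least $cn|M_i|$, except with probability $e^{-cn|M_i|}$. Given that number, the observations in $U_i$ are iid, and each of these ellipsoids has conditional probability at least $c$. Since $t_i\le4$, Fact 4 gives

$$\mathbb P(\mathcal E_i^c)\le Ce^{-cr_i}.\tag{A.2}$$

Consider the inclusions

$$M_i\subset W_i\subset2K^2M_i.\tag{A.3}$$

They hold for $i=0$, because $\|f_*\|_\infty\le1$ implies $M_0=W_0$. Suppose that (A.3) and $\mathcal E_i$ hold. The member of $\mathcal N$ nearest to $f_*$ passes all tests in Step 1, so $g_i$ passes them too. The average of $g_i-f_*$ over the design points of each tested ellipsoid is therefore at most $t_i$ in absolute value. By continuity, each tested ellipsoid contains a point where $|g_i-f_*|\le t_i$.

Lemma 2 with $V=M_i$ now gives $|g_i(z)-f_*(z)|\le4t_i$ and $M_i\subset KM_{g_i}(z,t_i)$. Hence $M_{i+1}\subset M_i\subset W_{i+1}$.

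Next take $V=W_{i+1}/K$. It lies in $W_i\cap M_{g_i}(z,t_i)$, and $|V|\ge K^{-d}|M_i|\ge(2K^3)^{-d}|W_i|$. So Lemma 2 applies with the two functions exchanged and gives $V\subset KM_i$. By (2), $W_{i+1}\subset K^2M_i\subset2K^2M_{i+1}$. Thus (A.3) holds for $i+1$.

It follows that either event in the proposition requires some $\mathcal E_i$ with $i\le k$ to fail. Let $I$ be the first such index. Then $r_I\ge r$, and (A.3) holds at $I$. If also $\hat r\ge\zeta$, then $\zeta\le nt_I^2|W_I|\le Cr_I$. Finally, $r_{i-1}\ge4r_i$, so by (A.2) the probability that some $\mathcal E_i$ with $r_i\ge s$ fails is at most $Ce^{-cs}$ for every $s\ge0$. Both bounds follow. □

## Appendix B. Proofs of Theorems 1–3 and Corollaries 1 and 2

Put $q_0=p(2m+d)/d$, so that $\nu(t)=(h_1/t)^{q_0}$. If $\gamma<1$, then $p<d/(m-1)$, which gives $p<q_0<d+4$ and $\Delta>0$. At $t=h_1$, we have $\mu\ge1=\nu$. At $t=h_3<h_4$, we have $a_t>t$, and hence $\nu>t^\kappa=\mu$. Therefore

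$$h_1\le h_2<h_3<h_4,$$

with $F=\nu$ below $h_2$ and $F=\mu$ above it. For $s\ge1$,

$$F(st)\le s^{-q_0}F(t),\qquad\ell(st)\le(1+\log s)\ell(t).\tag{B.1}$$

**Lemma B.1.** *Let $\gamma<1$ and $f_*\in\mathcal C$. Under Assumption 1, for $t=t_k\in[h_1,1/4]$,*

$$\mathbb E\big|\{|\phi_k-f_*|>(4+\sqrt d)t\}\big|\le CF(t)\ell(t)^{A-2}.$$

**Proof of Lemma B.1.** Let $z=(1-2t)x$ and $r(x)=nt^2|M_{f_*}(z,t)|$. Note that $|f_*(z)-f_*(x)|\le\sqrt d\,t$. Lemma 1 and the inequality $e^{-cr}\le Cr^{-2}$ give

$$\int_\Omega e^{-cr(x)}dx\le C\min\{1,\mu(t)\}.\tag{B.2}$$

For $t>h_2$, the lemma follows from (B.2) and Proposition 1 with $\zeta=0$.

Let $t\le h_2$, and let $\hat P$ be the piecewise polynomial fit of Step 2. Its mesh satisfies $na^dt^2\asymp\zeta$. Let $Q$ be the grid cube containing $x$, let $\psi$ be the vector of monomials rescaled to $Q$, and let $v=f_*-\Pi_af_*$.

By Bernstein's inequality, except with probability $Ce^{-cna^d}$, the cube $Q$ contains at most $Cna^d$ design points and $\sum_{X_i\in Q}\psi(X_i)\psi(X_i)^T\succeq cna^dI$. On this event,

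$$|\hat P(x)-f_*(x)|\le|v(x)|+\frac C{na^d}\sum_{X_i\in Q}|v(X_i)|+\frac C{na^d}\Big\|\sum_{X_i\in Q}\varepsilon_i\psi(X_i)\Big\|.$$

Apply Hölder's and Markov's inequalities to the middle term and the sub-Gaussian bound to the last. This gives

$$\mathbb P(|\hat P(x)-f_*(x)|>t)\le Ce^{-c\zeta}+CB(x),\qquad B(x)=t^{-p}\Big(|v(x)|^p+a^{-d}\int_Q|v|^p\Big).$$

By Fact 2, $\int B\le C(a^m/t)^p\le C\nu(t)\ell(t)^{A-2}$.

If $r(x)\ge\zeta$, Step 2 uses $\hat P$ with probability at most $Ce^{-cr(x)}$, by the first bound in Proposition 1. If $r(x)<\zeta$, we use the last display. Adding the second bound in Proposition 1, we obtain in both cases

$$\mathbb P\big(|\phi_k(x)-f_*(x)|>(4+\sqrt d)t\big)\le Ce^{-c(r(x)+\zeta)}+CB(x).$$

Since $\nu(h_1)=1$ and $\mu(h_2)=\nu(h_2)$, we have $\min\{1,\mu(t)\}\le\nu(t)e^{C\ell(t)}$ on $[h_1,h_2]$. Integrating over $x$ and using (B.2) and $\zeta=\ell(t)^2$ completes the proof. □

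The next lemma is deterministic, and $n$ in it may be any large real number.

**Lemma B.2.** *Let $\gamma<1$, $\rho>0$, $\Lambda\ge1$, and $\alpha\in\{0,A\}$. Suppose that $\|e\|_\infty+J(e)\le\Lambda$ and*

$$|\{|e|>t\}|\le\Lambda F(t)\ell(t)^\alpha\quad\text{for all }t>0.\tag{B.3}$$

*Then $\|D^je\|_q\le C\Lambda n^{-\rho}$ for $q\notin\{q_1,q_2\}$, and also for $q=q_1$ when $m=2$. In the remaining cases, the bound holds with an additional factor $(\log n)^{\alpha+1/q}$.*

**Proof of Lemma B.2.** By (B.1) and $q_0>1$, the function $e/\Lambda$ satisfies the hypotheses with a constant in place of $\Lambda$. So we may assume $\Lambda\le C$. Fact 3, applied to $e1_{\{|e|>t\}}$, and (B.1) give

$$|\{\mathcal He>2t\}|\le C\sum_{i\ge0}2^i|\{|e|>2^it\}|\le CF(t)\ell(t)^\alpha.$$

For $0<u\le1$, put $T(u)=F^{-1}(u)$ and $\lambda(u)=\ell(T(u))$. With $u_i=F(h_i)$, we have

$$u_1=1,\qquad u_2=n^{-(m-2)pd/\Delta},\qquad u_3=h_3^\kappa,\qquad u_4=h_4^d,$$

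and $\lambda(u)\le1+|\log(u/u_i)|$ for each $i$. By (B.1) and Fact 3, each of the bounds

$$\mathcal He\le CT(u)\lambda(u)^\alpha,\qquad\mathcal H(D^me)\le Cu^{-1/p}\tag{B.4}$$

holds outside a set of volume $u$.

Taking $u=u_4/2$ shows that every subcube of side $h_4$ contains a point where $|e|\le Ch_4$. Since $e$ is Lipschitz, $\|e\|_\infty\le Ch_4$. This settles the case $j=0$, $q=\infty$.

For $j\ge1$, apply (1) to $e$ with $a=(T(u)u^{1/p})^{1/m}$, which is at most 1 because $T(u)\le h_1u^{-1/q_0}$. Also apply it to the bounded first derivatives of $e$, with orders $(j-1,m-1)$ and $a=u^{1/\kappa}$. By (B.4), for every $j\ge0$ we get $|D^je|\le CG_j(u)\lambda(u)^\alpha$ outside a set of volume $2u$, where

$$G_0(u)=\min\{T(u),h_4\},\qquad G_j(u)=\min\{T(u)^{1-j/m}u^{-j/(mp)},\ u^{-(j-1)/\kappa}\}\quad(j\ge1).$$

Integrating the decreasing rearrangement of $|D^je|$ yields

$$\|D^je\|_q^q\le C\int_0^1uG_j(u)^q\,\lambda(u)^{\alpha q}\,\frac{du}u.\tag{B.5}$$

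Let $u_*=u_4$ if $j=0$, and $u_*=u_3$ otherwise. The function $G_j$ is continuous. It is proportional to $u^{-1/q_3}$ on $(0,u_*]$, to $u^{-1/q_2}$ on $[u_*,u_2]$, and to $u^{-1/q_1}$ on $[u_2,1]$, and $q_1<q_2<q_3$. By substitution, the values of $u^{1/q}G_j(u)$ at $1$, $u_2$, and $u_*$ are $n^{-\rho_1}$, $n^{-\rho_2}$, and $n^{-\rho_3}$.

If $q\notin\{q_1,q_2\}$, then $uG_j(u)^q$ attains its maximum $n^{-\rho q}$ at one of these three points, say $u_i$, and decays exponentially in $|\log(u/u_i)|$. So (B.5) is at most $Cn^{-\rho q}$. If $q\in\{q_1,q_2\}$, the maximum is attained on an interval of logarithmic length $O(\log n)$, which gives the additional factor. When $m=2$, the interval $[u_2,1]$ is a point, so $q_1$ is not exceptional. □

All lower bounds follow from the next lemma.

**Lemma B.3.** *Let Assumptions 1 and 2 hold. Let $0<t\le b_1\le\dots\le b_d$, and let $Q\subset\Omega$ be a box whose $i$th side is at least $b_i$. Suppose that*

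$$nt^2b_1\cdots b_d\le1,\qquad|Q|(t/b_1^m)^p\le1.$$

*Then $\operatorname{Risk}_n(\mathcal B)\ge c|Q|^{1/q}tb_1^{-j}$. The same bound holds for $\mathcal C$ if there is a smooth convex $f_0$ with $\|f_0\|_\infty+J(f_0)\le C$ whose Hessian is at least $c\operatorname{diag}(t/b_i^2)$ on $Q$.*

**Proof of Lemma B.3.** Place $N\ge2^{-d}|Q|/\prod_ib_i$ disjoint boxes with sides $b_1,\dots,b_d$ in $Q$. Let $\psi_l$ be a fixed nonzero smooth bump, supported inside the unit cube, rescaled to the $l$th box. For $\omega\in\{0,1\}^N$, put

$$f_\omega=c_1\Big(f_0+c_2t\sum_l\omega_l\psi_l\Big),$$

with $f_0=0$ in the case of $\mathcal B$. The hypotheses bound the uniform norm, the Lipschitz constant, and the Sobolev seminorm of $t\sum_l\omega_l\psi_l$ by a constant. Its Hessian is at least $-C\operatorname{diag}(t/b_i^2)$. So, for small $c_1$ and $c_2$, every $f_\omega$ lies in the class.

Changing one coordinate of $\omega$ gives Kullback–Leibler divergence at most $Cnt^2\prod_ib_i\le C$. By Assouad's lemma [28, theorem 2.12], any estimator of $\omega$ misclassifies an expected fraction at least $c$ of the coordinates for some $\omega$.

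Given $\hat h$, estimate $\omega_l$ by the value for which $\partial_1^jf_\omega$ is closer to the corresponding entry of $\hat h$ in $L_q$ of the $l$th box. If a fraction $\pi>0$ is misclassified, then

$$\|\hat h-D^jf_\omega\|_q\ge ctb_1^{-j}(\pi|Q|)^{1/q}\ge c\pi\,tb_1^{-j}|Q|^{1/q}.$$

Taking expectations completes the proof. □

**Proof of Theorem 1.** The proof has four steps.

Step 1 (upper bound). Let

$$\Xi=\sum_k\frac{|\{|\phi_k-f_*|>(4+\sqrt d)t_k\}|}{F(t_k)\ell(t_k)^A}.$$

By Lemma B.1, $\mathbb E\Xi\le C\sum_k\ell(t_k)^{-2}\le C$. The member of $\mathcal N$ nearest to $f_*$ has $\Phi\le\Xi$, so $\Phi(\hat f_n)\le\Xi$. Hence $e=\hat f_n-f_*$ satisfies

$$|\{|e|>(9+2\sqrt d)t_k\}|\le2\Xi F(t_k)\ell(t_k)^A\quad\text{for }h_1\le t_k\le1/4.\tag{B.6}$$

Now $\|e\|_\infty\le2$, $F(t)\ge c$ for $t\le Ch_1$, and $F$ and $\ell$ change by bounded factors when $t$ doubles. So (B.6) implies (B.3) with $\Lambda=C(1+\Xi)$ and $\alpha=A$. Lemma B.2 gives the upper bounds.

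Step 2 (a quadratic). Apply Lemma B.3 with $f_0=\|x\|^2$, $Q=\Omega$, $t=h_1$, and all $b_i=a_t=t^{1/m}$. This gives the lower bound $cn^{-\rho_1}$.

Step 3 (a rounded cone). For $0<R\le1$, let $v_R(x)=(R^2+\|x\|^2)^{1/2}$. It is convex, and its Hessian is at least $(c/R)I$ on $R\Omega$. Since $|D^mv_R|\le C(R+\|x\|)^{1-m}$ and $\kappa<d$, we have $J(v_R)\le C$.

For $t\in[h_2,h_4]$, take all $b_i=a_t$, $R=a_t^2/t$, $Q=R\Omega$, and $f_0=v_R$. Then $t\le a_t\le R$, $|Q|=\mu(t)\le1$, and $|Q|(t/a_t^m)^p=\mu(t)/\nu(t)\le1$. Lemma B.3 gives the lower bound $c\mu(t)^{1/q}ta_t^{-j}$.

At $t=h_2$, we have $a_t=n^{-(d-p)/\Delta}$, and the bound is $cn^{-\rho_2}$. At $t=h_4$ with $j=0$, it is $cn^{-\rho_3}$.

Step 4 (a crease on a small disk). Let $j\ge1$. Put $t=h_3$, $\beta=(\kappa-1)/(d-1)\in[0,1)$, and $w=t^\beta$. Take

$$b_1=t,\qquad b_2=\dots=b_d=\sqrt{tw},\qquad Q=[-t/2,t/2]\times[-w/2,w/2]^{d-1}.$$

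Then $|Q|=t^\kappa$, and both displayed conditions of Lemma B.3 hold with equality. The resulting bound is $ct^{1-j+\kappa/q}=cn^{-\rho_3}$. It remains to construct $f_0$ with Hessian at least $c\operatorname{diag}(1/t,1/w,\dots,1/w)$ on $Q$.

If $\kappa=1$, then $(m,p)=(2,1)$, and $f_0=(t^2+x_1^2)^{1/2}+\|x\|^2$ works. Otherwise, fix an integer $L>1/\beta$, write $x=(x_1,y)$, and define for $0<\delta\le1$

$$\Gamma_\delta(x)=(\delta^2+x_1^2+\|y\|^{2L})^{1/2}.$$

This function is convex, being the Euclidean norm of a vector of nonnegative convex functions. On bounded sets, $|D^i(\Gamma_\delta^2)|\le C\Gamma_\delta^{2-i}$ for $1\le i\le m$. The chain rule then gives $|D^i\Gamma_\delta|\le C\Gamma_\delta^{1-i}$, uniformly in $\delta$.

Let $\chi$ be smooth, compactly supported, and equal to 1 near $\Omega$. Where $\chi$ varies, the Hessian of $\chi\Gamma_\delta$ is bounded uniformly in $\delta$. So $\chi\Gamma_\delta+C_1v_1$ is convex for a constant $C_1$.

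Define $R$ and $\delta$ by $R\delta=t$ and $R\delta^{1/L}=w$. Then $\delta=t^{(1-\beta)/(1-1/L)}\in[t,1]$, so $R\le1$. Set

$$f_0(x)=R\,(\chi\Gamma_\delta)(x/R)+C_1v_R(x)+C_2v_w(x).$$

This function is convex, and its uniform norm and Lipschitz constant on $\Omega$ are bounded. The $p$th power of the Sobolev seminorm of its first term is at most

$$CR^{d-\kappa}\int_{\mathbb R^d}\Gamma_\delta^{-\kappa}=CR^{d-\kappa}\delta^{1-\kappa+(d-1)/L}\int_{\mathbb R^d}\Gamma_1^{-\kappa}\le Ct^{1-\kappa}w^{d-1}=C.$$

The integral is finite because $L(\kappa-1)>d-1$. Thus $J(f_0)\le C$.

On $Q$, the first term equals $t\Gamma_1(x_1/t,y/w)$. Its Hessian $H$ is positive semidefinite, with $H_{11}\ge c/t$, and its block in $y$ has norm at most $Ct/w^2\le C/w$. The triangle inequality for the seminorm $(\xi^TH\xi)^{1/2}$ gives

$$\xi^TH\xi\ge\frac c{2t}\xi_1^2-\frac Cw\sum_{i\ge2}\xi_i^2.$$

For large $C_2$, the term $C_2v_w$ therefore gives $f_0$ the required Hessian.

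Steps 2–4 show that $\operatorname{Risk}_n(\mathcal C)\ge cn^{-\rho}$ for every $j$ and $q$, which also proves (iii). □

**Proof of Corollary 1.** The Hessian of $f\in\mathcal L$ is a positive semidefinite matrix measure. Each diagonal entry has mass at most 2, because $|\partial_if|\le1$. So $\|D^2f\|_1\le C$, and $\mathcal C\subset\mathcal L\subset C\,\mathcal C$ for $(m,p)=(2,1)$. Dividing the data by $C$ changes only $\sigma$. Apply Theorem 1 with $\kappa=1<d$. □

**Proof of Corollary 2.** Apply Lemma B.3 to $\mathcal B$ with $t=h_4$, all $b_i=t$, and a cube $Q$ of volume $t^\kappa$. This gives the lower bound.

As functions of $1/q$, $\rho$ is concave and $\rho_0$ is affine, and they agree at $1/q_1$ and $1/q_3$. For $q_2<q<q_3$, we have $\rho=\rho_3>\rho_0$ because $\kappa<d$. Concavity gives strict inequality on the whole open interval. □

**Proof of Theorem 2.** Put $a_*=n^{-1/(2\gamma+d)}$ and $s=d/(2-\gamma)>d$.

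Step 1 (lower bound). Step 2 in the proof of Theorem 1 still gives $cn^{-\rho_1}$. Next apply Lemma B.3 with $t=a_*^\gamma$, all $b_i=a_*$, $Q=a_*\Omega$, and $f_0=a_*^{\gamma-1}v_{a_*}$. Here $J(f_0)\le C$, because $\kappa>d$ implies $\|D^mv_{a_*}\|_p\le Ca_*^{1-\gamma}$. This gives $ca_*^{\gamma-j+d/q}$.

Step 2 (the estimator). Keep $a_t$, $\nu$, $h_1$, and $A$, and redefine

$$h_2=a_*^\gamma,\quad\mu(t)=(a_t^2/t)^s+a_t^d,\quad F(t)=\max\{\nu(t),a_t^d\},\quad\ell(t)=1+\min_{i\le2}|\log(t/h_i)|.$$

At $t=h_2$, the three quantities $\nu(t)$, $a_t^d$, and $(a_t^2/t)^s$ are equal. Since $q_0>2$, we have $F=\nu$ below $h_2$, and $\mu\le2F$ above it.

Run Section 4.2 with these quantities and two changes. At level $t$, we use only points $x\in\Omega_{a_t}$, also in the definition of $\Phi$. We also take $z=x$.

Step 3 (a replacement for Lemma 1). By the Sobolev embedding theorem, $\|D^2f_*\|_s\le C$. By Morrey's inequality, on $Q_x=\Omega\cap(x+[-a,a]^d)$ the function $f_*$ is within $Ca^\gamma\|D^2f_*\|_{L_s(Q_x)}$ of an affine function. By Markov's inequality and Fubini's theorem, this exceeds $t/4$ for a set of $x$ of volume at most $C(a^2/t)^s$.

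Take $a=Ra_t$ with $R\ge1$, and also discard the points within sup-norm distance $a$ of a vertex of $\Omega$. For any remaining $x\in\Omega_{a_t}$, the region $M_{f_*}(x,t)$ contains a box with one half-side $Ra_t$ and the others $a_t$. Thus $r(x)=nt^2|M_{f_*}(x,t)|\ge R$ outside a subset of $\Omega_{a_t}$ of volume $CR^{2s}\mu(t)$. Summing over integers $R$ proves (B.2) on $\Omega_{a_t}$.

The proofs of Lemma B.1 and (B.6) now apply unchanged. For $e=\hat f_n-f_*$ and each level $t$, they give

$$|\{x\in\Omega_{a_t}:|e(x)|>Ct\}|\le2\Xi F(t)\ell(t)^A,\qquad\mathbb E\Xi\le C.\tag{B.7}$$

Step 4 (the boundary). Take a grid of side $a\asymp a_t$ such that three quarters of each cube lies in $\Omega_{a_t}$. Let $U$ be the union of the set in (B.7) and $\{|e-\Pi_ae|>t\}$. The latter has volume at most $C\nu(t)$ by Fact 2.

The cubes in which $U$ fills more than a quarter have total volume at most $4|U|$. On every other cube, $|\Pi_ae|\le Ct$ on half of the cube, and so on all of it by Fact 2. Therefore $|\{|e|>Ct\}|\le5|U|$. This proves (B.3) with $\Lambda=C(1+\Xi)$ and $\alpha=A$.

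Step 5 (norm bounds). Since $F(\lambda t)\le\lambda^{-2}F(t)$ for $\lambda\ge1$, we may divide $e$ by $\Lambda$ and assume $\Lambda\le C$, as before. Then $|\{|e|>h_2\}|\le Ca_*^d$. On each cube whose side is a large multiple of $a_*$, we thus have $|e|\le h_2$ on half of the cube. By Morrey's inequality, $e$ is also within $Ch_2$ of an affine function there. Hence $\|e\|_\infty\le Ch_2$. Integrating (B.3) gives

$$\|e\|_r\le Ch_1\ \text{ for }r<q_0,\qquad\|e\|_r\le Ca_*^{\gamma+d/r}\ \text{ for }r>q_0.$$

This settles $j=0$. For $j\ge1$, we use the Gagliardo–Nirenberg inequality [24]: if $j/m\le\vartheta<1$ and $j-d/q=\vartheta\gamma-(1-\vartheta)d/r$, then

$$\|D^je\|_q\le C\|e\|_r^{1-\vartheta}(\|e\|_\infty+\|D^me\|_p)^\vartheta.$$

The pair $(r,\vartheta)=(q_0,j/m)$ corresponds to $q=q_1$. If $q<q_1$, take $\vartheta=j/m$ and $r$ slightly below $q_0$, and use Hölder's inequality. This gives $Ch_1^{1-j/m}$. If $q>q_1$, take $r$ slightly above $q_0$. Then $j/m<\vartheta<1$, the second inequality because $\rho'>0$, and the bound is $Ca_*^{\gamma-j+d/q}$. Restoring the factor $\Lambda$ and taking expectations completes the proof. □

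**Proof of Theorem 3.** By Fact 2, $\mathbb EJ_n(f_*)\le CJ(f_*)$. By Fact 4 and a union bound,

$$\mathbb P\big(R_n(f_*)>(d+2)\sigma\big)\le2(n+1)^{(d+1)(d+2)/2}n^{-(d+2)^2/2}\to0.$$

So, for large fixed $\Lambda$, with probability as close to 1 as we wish, $f_*$ is feasible and both $J_n(f_*)$ and $S_n$ are at most $\Lambda$. Divide $f_*$ and $\hat g_n$ by $\Lambda$, and let $e$ be their difference. Then both functions are 1-Lipschitz, $J_n(e)\le2$, and for every ellipsoid with $N(E)\ge1$,

$$\Big|\frac1{N(E)}\sum_{X_i\in E}e(X_i)\Big|\le2\sqrt{\frac{\log n}{N(E)}}.\tag{B.8}$$

Taking $E\supset\Omega$ shows that $\|e\|_\infty\le C$.

Put $n'=n/\log n$, and define $a_t,\mu,\nu,F,h_1$ with $n'$ in place of $n$. By Fact 4, with probability tending to 1, every ellipsoid $E\subset\Omega$ with $|E|\ge C/n'$ has $N(E)\ge cn|E|$. By Chernoff's bound, with probability tending to 1, every grid cube of side $b$ contains at most $Cnb^d$ design points. We work on these events and fix $t\in[h_1,1/4]$.

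We first use convexity. Let $z=(1-2t)x$, and suppose that $n't^2|M_{f_*}(z,t)|$ exceeds a large constant. Then (B.8) and continuity verify the hypothesis of Lemma 2 with $V=M_{f_*}(z,t)$. So $|e(z)|\le4t$, and $|e(x)|\le Ct$. By Lemma 1, the other points $x$ have volume at most $C\mu(t)$.

We next use smoothness. Let $a\ge b$ be a power of $1/2$ comparable to a large multiple of $a_t$. The function $\Pi_be-\Pi_ae$ is a polynomial on each cube of side $b$, so its empirical $L_p$ norm is at most $C$ times its $L_p$ norm. By Fact 2 and $J_n(e)\le2$,

$$\|e-\Pi_ae\|_{n,p}\le2b^m+C\|\Pi_be-\Pi_ae\|_p\le Ca^m.$$

Discard the grid cubes $Q$ of side $a$ with $\sum_{X_i\in Q}|(e-\Pi_ae)(X_i)|^p>na^dt^p$. Their total volume is at most $C(a^m/t)^p\le C\nu(t)$.

In any other cube, each ball of radius $\epsilon_0a$ contains at least $cna^d$ design points. By (B.8) and Hölder's inequality, the average of $\Pi_ae$ over these points is at most $Ct$ in absolute value. Fact 2 then gives $|\Pi_ae|\le Ct$ on the cube. Since $|\{|e-\Pi_ae|>t\}|\le C\nu(t)$, we obtain $|\{|e|>Ct\}|\le C\nu(t)$.

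The two bounds give (B.3) with $\alpha=0$, a constant $\Lambda$, and $n'$ in place of $n$. Lemma B.2 completes the proof. □

## References

[1] Arya R, Arya S, da Fonseca GD, Mount DM (2022) Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18(4).

[2] Bárány I, Larman DG (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35:274–291.

[3] Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

[4] Cai TT, Low MG, Xia Y (2013) Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41:722–750.

[5] Davies PL, Kovac A, Meise M (2009) Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37:2597–2625.

[6] del Álamo M, Li H, Munk A (2021) Frame-constrained total variation regularization for white noise regression. *Ann. Statist.* 49:1318–1346.

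[7] Delalande A, Mérigot Q (2023) Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172:3321–3357.

[8] Donoho DL, Johnstone IM, Kerkyacharian G, Picard D (1995) Wavelet shrinkage: Asymptopia? *J. Roy. Statist. Soc. Ser. B* 57:301–369.

[9] Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9:423–449.

[10] Grasmair M, Li H, Munk A (2018) Variational multiscale nonparametric regression: Smooth functions. *Ann. Inst. Henri Poincaré Probab. Statist.* 54:1058–1097.

[11] Han Q, Wellner JA (2016) Multivariate convex regression: Global risk bounds and adaptation. arXiv:1601.06844.

[12] Juditsky A, Nemirovski A (2018) On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.

[13] Kiefer J (1982) Optimum rates for non-parametric density and regression estimates, under order restrictions. *Statistics and Probability: Essays in Honor of C. R. Rao* (North-Holland), 419–428.

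[14] Kur G, Putterman E (2022) An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.

[15] Kur G, Gao F, Guntuboyina A, Sen B (2020) Convex regression in multidimensions: Suboptimality of least squares estimators. arXiv:2006.02044.

[16] Lebair TM, Shen J, Wang X (2013) Minimax optimal estimation of convex functions in the supreme norm. arXiv:1306.1866.

[17] Lim E (2024) Estimating a function and its derivatives under a smoothness condition. arXiv preprint, May 2024.

[18] Lim E, Glynn PW (2012) Consistency of multidimensional convex regression. *Oper. Res.* 60:196–208.

[19] Mammen E, Thomas-Agnan C (1999) Smoothing splines and shape restrictions. *Scand. J. Statist.* 26:239–252.

[20] Mazumder R, Choudhury A, Iyengar G, Sen B (2019) A computational framework for multivariate convex regression and its variants. *J. Amer. Statist. Assoc.* 114:318–331.

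[21] Maz'ya V, Shaposhnikova T (1999) On pointwise interpolation inequalities for derivatives. *Math. Bohem.* 124:131–148.

[22] Nemirovski A (1985) Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23:1–11.

[23] Nemirovski A, Polyak BT, Tsybakov AB (1985) Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems Inform. Transmission* 21:258–272.

[24] Nirenberg L (1959) On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13:115–162.

[25] Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

[26] Seijo E, Sen B (2011) Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* 39:1633–1657.

[27] Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10:1040–1053.

[28] Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

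[29] van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).
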